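# On Substitution-Closed Dynamic Programs: Shallow or Exponential

Claude

*Autonomous unpublished manuscript*

## Abstract

Substituting a semiring identity for one input turns a long instance of a dynamic program (DP) into a shorter one. We ask which efficiently solvable problems can be recovered at all lengths from one length by undoing this operation. We answer this for every permutation-invariant 0/1 optimization problem on graphs, digraphs and hypergraphs that is closed under the zero substitution. If one length determines the others, then either a single min-sum formula with two rounds of sum-pooling solves the problem at every length, or the problem needs $2^{\Omega(n)}$ operations on $n$ vertices. The lower bound is unconditional. It holds for DAGs, tropical circuits and input-concave neural networks, even if they need only reproduce the decision boundary. For plain undirected graphs, and for problems closed under disjoint union, subexponential size alone forces one length to determine all the others. We show that this last implication fails in general.

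## 1 Introduction

An algorithm that works at every length must treat a short instance and its padded copies consistently. Lim and Yoshida (2026) formalize this by substituting a semiring identity into a tropical polynomial. Their substitution $Q_i$, which sets $x_i=0$, replaces the Newton polytope by a coordinate shadow. They show that a family need not be closed under $Q_i$, and that different polynomials can have the same shadows. They also show that series and parallel composition miss some DAG topologies, and suggest that architectures need richer operations.

We study the families for which substitution does work, through two questions. (1) Which closed problems have an efficient DP and can be recovered from one finite length? (2) Do richer operations enlarge this class? For permutation-invariant 0/1 problems we answer both. The class consists of the formulas with two rounds of sum-pooling. Arbitrary DAG topologies, reuse of subproblems, positive real weights and subexponential size add nothing to it.

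Exponential lower bounds for min-plus computation have mostly been proved one problem at a time. Examples are assignment and arborescences (Jerrum and Snir, 1982; Chattopadhyay et al., 2021), spanning trees (Jukna and Seiwert, 2019), and linear orders in the closely related DNNF model (de Haan, 2018). Hertrich and Stargalla (2026) treat individual problems for circuits with scalar multiplication. Hertrich and Loho (2024) bound input-convex networks through extension complexity, which gives no superpolynomial bound for forests or assignments.

Earlier classifications concern homomorphism polynomials of a fixed pattern (Komarath et al., 2020), or database queries in circuits with a fixed variable order or variable tree (Jha and Suciu, 2013; Bova and Szeider, 2017). Meng et al. (2026) study the compilation of two-variable sentences. Our classification places no bound on the size of the constraints and no restriction on the network's topology.

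Section 2 defines the objects and Section 3 states the dichotomy. Section 4 turns it into explicit tests, and Section 5 shows that its finiteness hypothesis is needed. The proofs are in the appendices.

## 2 Closed problems: one family, every length

Fix finitely many *features*. An *undirected* feature of arity $r\ge1$ has one variable for each $r$-set of vertices; $r=1$ gives node features. A *directed* feature has one variable for each ordered pair of distinct vertices. Write $V(U)$ for the variables on a vertex set $U$.

A *problem* is a sequence of nonempty sets $K_n\subseteq\{0,1\}^{V([n])}$, each invariant under relabelling of the vertices. Its tropical polynomials are
$$f_n(x)=\min_{\alpha\in K_n}\langle\alpha,x\rangle,\qquad x\in\mathbb R^{V([n])}.$$
An assignment on any finite vertex set is a *solution* if some relabelling of it lies in some $K_n$.

The problem is *closed* if setting all variables at vertex $n+1$ to $0$ turns $f_{n+1}$ into $f_n$. Equivalently, restriction maps $K_{n+1}$ onto $K_n$.

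A closed problem is *determined at length $N$* if an assignment is a solution whenever all its restrictions to at most $N$ vertices are solutions. Every $f_n$ is then recovered from $f_N$ by keeping each monomial whose shadows were all observed.

**Networks.** A *concave network* is a circuit whose source nodes compute arbitrary affine functions of $x$. Each other node computes $\min(g_1,g_2)$ or $\lambda_1g_1+\lambda_2g_2$ with $\lambda_1,\lambda_2>0$. Its size is its number of nodes. The model contains shortest-path DAGs and tropical circuits. After negation it also contains input-convex ReLU and maxout networks (Amos et al., 2017).

The *decision boundary* $\mathcal T(g)$ of a concave piecewise-linear function is the set where it is not differentiable. Let $s(n)$ be the least size of a concave network with decision boundary $\mathcal T(f_n)$. A lower bound on $s(n)$ applies in particular to computing $f_n$.

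**Pooling programs.** A *pooling program* is a finite expression built from $0$ and indexed variables. It may use binary $\min$, binary $+$, and the pooling operations $\min_j$ and $\sum_J$. Here $j$ ranges over vertices and $J$ over vertex sets of a fixed size, in both cases avoiding the indices already in scope. We require that:

- the summands of every sum use disjoint sets of variables;
- the value of the body of $\sum_J$ does not depend on the ordering of $J$.

To run a program at length $n$, take the vertex set $\mathbb N$ and give weight $0$ to all variables outside $V([n])$. By disjointness, every variable in the body of $\sum_J$ contains $J$, so only the sets $J\subseteq[n]$ contribute. For example, $\sum_j\min(0,x_j)$ is min-subset-sum, and $\sum_i\min_jx_{ij}$ lets each vertex choose at most one outgoing arc.

A program is *shallow* if its sum-poolings are nested at most two deep. The programs we construct are finite minima of expressions of the shape
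$$\min_{p_1,\dots,p_d}\ \sum_{|J|\le r}\ \min_c\ \min_{q_1,\dots,q_e}\Big(L_c+\sum_j\min_{c'}L_{c,c',j}\Big),$$
where $c,c'$ range over finite lists and each $L$ is a sum of variables.

## 3 The dichotomy: a hierarchy that collapses

**Theorem 1.** *Every closed problem satisfies at least one of the following.*

1. *There is $c>0$ such that $s(n)\ge2^{cn}$ for all large $n$.*
2. *For every $m$ there is a shallow program $F$ with $F\le f_n$ at all lengths $n$, and $F=f_n$ at all lengths $n\le m$.*

**Theorem 2.** *For a closed problem, the following are equivalent.*

- (a) *One shallow program computes $f_n$ for every $n$.*
- (b) *One pooling program, of any depth, computes $f_n$ for every $n$.*
- (c) *The problem is determined at a finite length and has series-parallel DAGs of polynomial size.*
- (d) *The problem is determined at a finite length and $s(n)=2^{o(n)}$ along some infinite sequence of lengths.*

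In (d) the networks at different lengths may be unrelated, need not be equivariant, and need only locate the decision boundary. Nevertheless, one equivariant formula computes the exact value at every length. The order of the exponent in Theorem 1 is best possible, since assignment has a DP of size $2^{O(n)}$ and is hard by Section 4.

The proof has three steps.

1. Each node of a network rescales the coordinates of the solutions that use it. Coordinates joined by a minimal constraint must be rescaled equally (Appendix B).
2. In a small network, a chain of such constraints cannot connect two vertex-disjoint variables. The variables therefore fall into independent blocks (Appendix C).
3. Exceptional vertices spoil this independence, and naming one may expose another. We stop that regress after finitely many layers (Appendix D) and write each block as a formula (Appendix A).

## 4 When efficiency forces a finite training length

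For two broad families, the finiteness hypothesis in Theorem 2 becomes a conclusion.

A *conflict* is an inclusion-minimal partial assignment that extends to no solution. An *ownership rule* labels each directed feature *tail*, *head* or *both*. The *owner* of a directed variable is the corresponding set of its ends. The owner of an undirected variable is the set of all its vertices.

Call a problem *joinable* if any two solutions appear on disjoint vertex sets of a common solution. Closure under disjoint union suffices.

**Corollary 3.** *Let a problem be closed and joinable. Suppose that under some ownership rule, the variables within each conflict all have the same owner. Then the problem has a shallow program and is determined at a finite length. If there is no such rule, then $s(n)=2^{\Omega(n)}$.*

The following problems fail the test.

| Solutions | Why no ownership rule works |
|---|---|
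| Partial assignments (in- and out-degree at most 1) | $x_{ij}=x_{ik}=1$ forces *tail*, but $x_{ij}=x_{kj}=1$ forces *head* |
| Branchings | $x_{ij}=x_{kj}=1$ forces *head*, but $x_{ij}=x_{ji}=1$ forces *both* |
| Linear orders, acyclic digraphs | the arcs of a directed triangle have no common vertex |
| Forests | the edges of a triangle have different owners |

The forest polynomial on $n$ vertices is a shadow of the spanning-tree polynomial on $n+1$. Hence concave networks computing the minimum spanning tree weight also need size $2^{\Omega(n)}$.

With a single undirected edge feature, a closed problem is a hereditary graph class in which every graph extends by one vertex. These can be classified completely.

**Corollary 4.** *Such a class has $s(n)=2^{\Omega(n)}$ unless*

1. *it contains all graphs, or*
2. *for some $k$, each of its graphs becomes complete or edgeless after deleting at most $k$ vertices.*

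*In these two cases it has a shallow program and is determined at a finite length.*

This gives the exponential bound simultaneously for matchings, cuts, cliques, planar subgraphs, triangle-free subgraphs and correlation clustering.

## 5 An efficient problem that no length determines

With directed features and exceptional vertices, a constraint can reach farther as the instance grows.

**Proposition 5.** *Some closed problem with two node features and one directed feature has DAGs of polynomial size but is determined at no finite length.*

So the finiteness hypothesis cannot be removed from Theorem 2(c) or (d), and the program in Theorem 1 must be allowed to depend on $m$. The construction is in Appendix E.

## 6 Conclusion

For symmetric 0/1 problems, efficient length generalization by zero substitution has an exact range: two rounds of sum-pooling. If a problem determined at a finite length lies outside this range, no subexponential network of minima and positive sums has its decision boundary.

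The result concerns exact boundaries over all real weights and does not cover networks with internal subtraction. We leave open directed features of arity three or more, and ordered inputs such as sequence alignment.

## Appendix A. Pooling programs

Let $F$ be a program whose free indices are set to distinct vertices of a finite set $U$. On weights supported in $V(U)$, it computes $\min_\alpha\langle\alpha,x\rangle$ over a unique set $\mathrm{Sol}_U(F)\subseteq\{0,1\}^{V(U)}$. Indeed, minima give unions, and sums give products over disjoint variables. Shrinking $U$ restricts these sets. In particular, a program without free indices defines a closed problem.

**Lemma 6.** *For every program $F$ there is $N$ with the following property. If $\alpha\notin\mathrm{Sol}_U(F)$, then $\alpha|_{U'}\notin\mathrm{Sol}_{U'}(F)$ for some $U'\subseteq U$ that has size at most $N$ and contains the free indices.*

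*Proof.* Call $U'$ a witness, and induct on the number of operations. The cases of $0$ and of a variable are immediate. For a binary minimum, take the union of two witnesses.

For a binary or pooled sum, there are two possibilities. If $\alpha$ has a $1$ on a variable used by no summand, take the vertices of that variable and the free indices. Otherwise some summand rejects the part of $\alpha$ on its own variables, and its witness serves.

Finally let $F=\min_jF'(j)$. Obtain $F_0$ from $F'$ by replacing each variable that mentions $j$ by $0$ and dropping the index $j$. On weights that vanish at $j$ we have $F'(j)=F_0$, because removing one of infinitely many zero-weight vertices changes nothing.

Thus $F_0$ rejects $\alpha$, with a bounded witness $U_0$. This witness excludes every choice $j\notin U_0$. Adjoin a witness for $F'(j)$ for each admissible $j\in U_0$. ∎

This is a direct form of the Łoś–Tarski preservation argument (Hodges, 1993). In the next two lemmas, weights are finitely supported on the vertex set $\mathbb N$.

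**Lemma 7.** *Let $B$ be a finite vertex set. Let $X$ be a set of variables, each with at most one vertex outside $B$, and let $R\subseteq\{0,1\}^X$ be nonempty. Suppose $X$ and $R$ are invariant under permutations fixing $B$ pointwise. Then $\min_{\alpha\in R}\langle\alpha,x\rangle$ is computed by a program with free indices $B$, variables in $X$, and no nested sum-poolings.*

*Proof.* An assignment consists of a *base* $\eta$ on $X\cap V(B)$ and, for each $j\notin B$, a letter from a finite alphabet $\Lambda$. The letter records the variables of $X$ at $j$, whose weights we denote by $x_j$.

Fix a base that occurs in $R$. Let $D\subseteq\mathbb Z_{\ge0}^\Lambda$ consist of the letter counts on finite vertex sets in members of $R$ with this base. The set $D$ is down-closed and has no maximal element.

By Dickson's lemma (1913), every down-closed subset of $\mathbb Z_{\ge0}^\Lambda$ is a finite union of boxes $\{c\le b\}$ with $b\in(\mathbb Z_{\ge0}\cup\{\infty\})^\Lambda$. Keep only the maximal boxes. Each has an infinite coordinate, since $D$ has no maximal element.

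For one box, list each letter $a$ with $b_a<\infty$ exactly $b_a$ times, obtaining $a_1,\dots,a_e$. Consider
$$\langle\eta,x\rangle+\min_{q_1,\dots,q_e}\Big(\sum_{i=1}^e\langle a_i,x_{q_i}\rangle+\sum_j\min_{a:\,b_a=\infty}\langle a,x_j\rangle\Big).$$
Its finite solutions are exactly the assignments with base $\eta$ and counts at most $b$, because spare indices $q_i$ can be placed at zero-weight vertices. By invariance, the base and counts determine whether a finite assignment extends to a member of $R$. So the minimum over bases and boxes is the required program. ∎

Given an ownership rule and a finite vertex set $C$, define
$$I_C(v)=\begin{cases}\text{the owner of }v,&\text{if }v\text{ has no vertex in }C,\\ \text{the set of vertices of }v\text{ outside }C,&\text{otherwise.}\end{cases}$$
The *$C$-blocks* are the sets $X_S=\{v:I_C(v)=S\}$. Owners play the role of separator variables in query compilation (Jha and Suciu, 2013).

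**Lemma 8.** *Let $C\subseteq A$ be finite. Let $H=\prod_SH_S$ be a nonempty product over the $C$-blocks, invariant under permutations fixing $A$ pointwise. Then $\min_{\alpha\in H}\langle\alpha,x\rangle$ is computed by a shallow program with free indices $A$.*

*Proof.* Group the blocks by $J=S\setminus A$. A variable in the group of $J$ has at most one vertex outside $A\cup J$, so Lemma 7 applies with $B=A\cup J$. By invariance, one program serves all $J$ of the same size, and its value does not depend on the ordering of $J$. Sum over $J$. ∎

## Appendix B. Faces and widths

Fix a concave network whose output $o$ satisfies $\mathcal T(o)=\mathcal T(f_n)$. Each $\alpha\in K_n$ is the unique minimizer on a nonempty open convex chamber, and $o$ is affine on that chamber.

Choose a point $x_\alpha$ in the chamber near which every node is affine. Let $\alpha_g$ be the gradient of node $g$ there. At each min node, choose an input that coincides with the node near $x_\alpha$.

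Starting from $o$, follow both inputs of each sum node and the chosen input of each min node. The nodes and wires reached are *active for $\alpha$*.

**Lemma 9.** *Let $g$ be active for $\alpha$ and $\beta$. If both minimize $\langle\cdot,y\rangle$ over $K_n$, then $\langle\alpha_g,y\rangle=\langle\beta_g,y\rangle$.*

*Proof.* The ray $x_\alpha+ty$, $t\ge0$, stays in the chamber of $\alpha$, so $o$ is affine on it. This property descends to every active node:

- If a positive combination of concave functions is affine, each of them is affine.
- The chosen input of a min node is at least that node. By concavity it is also at most their common tangent at $x_\alpha$, so the two agree on the ray.

Hence $\langle\alpha_g,y\rangle=\lim_{t\to\infty}g(x_\alpha+ty)/t$. Since $g$ is Lipschitz, this limit does not depend on the base point. ∎

Taking $y=\pm e_v$ shows that, among solutions for which $g$ is active, $\alpha_g(v)$ depends only on $\alpha(v)$. If both values of $v$ occur among these solutions, define the *width*
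$$w_g(v)=\alpha_g(v)-\beta_g(v),\qquad\text{where }\alpha(v)=1,\ \beta(v)=0.$$

**Lemma 10.**

1. *Where defined, the width is zero at a source and nonzero at $o$.*
2. *If $g=\lambda_1g_1+\lambda_2g_2$ and $w_g(v)$ is defined, then $w_g(v)=\lambda_1w_{g_1}(v)+\lambda_2w_{g_2}(v)$.*
3. *Let $g'$ be an input of a min node $g$. If $v$ takes both values on solutions for which this wire is active, then $w_g(v)=w_{g'}(v)$.*
4. *Let $\gamma$ be a partial assignment that extends to no solution. Suppose $g$ is active for $\alpha$ and $\beta$, which disagree with $\gamma$ exactly at $v$ and at $v'\ne v$, respectively. Then $w_g(v)$ and $w_g(v')$ are defined and equal.*

*Proof.* Parts 2 and 3, and the claim about sources, follow by taking gradients.

For the output, choose an edge $[\alpha,\beta]$ of $\operatorname{conv}K_n$ along which $v$ changes. The functionals minimized on this edge span $(\alpha-\beta)^\perp$. Lemma 9 therefore gives $\alpha_o-\beta_o=c(\alpha-\beta)$. The wall between the two chambers lies in $\mathcal T(o)$, so $w_o(v)=c\neq0$.

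For part 4, let $y$ be the linear part of the Hamming distance to $\gamma$ on its domain. Both $\alpha$ and $\beta$ attain the minimum distance $1$. On that domain they differ only at $v$ and $v'$. Lemma 9 gives
$$0=\langle\alpha_g-\beta_g,y\rangle=w_g(v)-w_g(v').\qquad∎$$

Propagating scale factors through faces is the classical way to prove a polytope Minkowski indecomposable (Shephard, 1963). We will apply it to nodes that are active for only an exponentially small fraction of the solutions.

## Appendix C. Small networks force locality

A *model* is an assignment $G$ on a countably infinite vertex set all of whose finite restrictions are solutions. By closure, every solution extends to a model. The models on $\mathbb N$ form a compact set in the product topology.

A *pattern* is a finite partial assignment whose vertices are either *constants*, taken from $G$, or *free*, taken from a separate countably infinite set. A *realization* is an injection of its free vertices into $G$, avoiding its constants, under which $G$ agrees with the pattern. A pattern is *abundant* if, for every finite vertex set, it has a realization whose image avoids that set.

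Call $G$ *complete* if every non-abundant pattern $\gamma$ has a finite *blocker*. This is a set $W$ of vertices of $G$, containing the constants of $\gamma$, such that no solution on $W$ together with the free vertices of $\gamma$ extends both $G|_W$ and $\gamma$. Any finite superset of a blocker is a blocker. The next lemma is Robinson's construction of existentially closed structures (Hodges, 1993).

**Lemma 11.** *Every model extends to a complete model.*

*Proof.* Reserve countably many new vertices. List all patterns with constants among the old and reserved vertices, each infinitely often.

At each stage, consider the next pattern. If its constants are present and the current model extends to a model realizing it on new vertices, add those vertices. The union of the stages is a model.

If $\gamma$ is not abundant in the union, then at some stage its constants were present and no such extension existed. By compactness, a finite set of vertices already prevents the extension. ∎

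An *obstruction* is an inclusion-minimal non-abundant pattern. If an obstruction contains a variable with no free vertex, then it consists of that variable alone. Indeed, a value that is false in $G$ is already non-abundant, and a true one can be deleted.

Among variables with at least one free vertex, let $\sim$ be the equivalence relation generated by lying in a common obstruction. It is invariant under renaming free vertices.

**Lemma 12.** *Let $G$ be complete. If two equivalent variables share no free vertex, then $s(n)=2^{\Omega(n)}$.*

*Proof.* Suppose $v\sim v'$ share no free vertex. Rename the free vertices of $v$ to fresh ones while fixing those of $v'$. This shows that $v$ is equivalent to a copy of itself on disjoint free vertices. Choose a chain
$$v=v_0,\ v_1,\ \dots,\ v_t$$
ending at that copy, in which $v_{i-1}\ne v_i$ both belong to an obstruction $\gamma_i$.

Let $[k]$ contain all the free vertices involved, and let $W$ be a common blocker for the $\gamma_i$. Deleting $v_{i-1}$ or $v_i$ from $\gamma_i$ gives an abundant pattern. Call these $2t$ patterns the *pieces*, and regard each as having free vertices $[k]$.

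For large $n$, put
$$n'=n-|W|,\qquad\delta=\frac1{20t},\qquad M=\Big\lfloor\frac{\delta n'}{2k^2}\Big\rfloor,\qquad\theta=e^{-\delta M/2}.$$
Choose a set $U\supseteq W$ of $n$ vertices such that $U\setminus W$ contains $M$ disjoint realizations of each piece. This is possible since $2tkM\le n'$.

For a permutation $\sigma$ of $U\setminus W$, let $\alpha^\sigma$ be the corresponding relabelling of the solution $G|_U$. Call a set $\Pi$ of such permutations *heavy* if its density exceeds $\theta$. Call an injection $\phi:[k]\to U\setminus W$ *good for $\Pi$* if each piece is realized at $\phi$ in some $\alpha^\sigma$ with $\sigma\in\Pi$.

*Step 1: if $\Pi$ is heavy, at least $9/10$ of the injections are good.* Fix a piece, with disjoint realizations $\psi_1,\dots,\psi_M$. Let $D$ be the set of injections at which no member of $\Pi$ realizes it. Then $\sigma\psi_i\notin D$ for all $i$ and all $\sigma\in\Pi$.

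Suppose $D$ has density at least $\delta$. For a uniformly random $\sigma$, expose the injections $\sigma\psi_i$ in turn. Each is uniform among the injections avoiding the vertices already used. This excludes a fraction at most $Mk^2/n'\le\delta/2$ of all injections, so each lands in $D$ with conditional probability at least $\delta/2$.

Thus $\Pi$ has density at most $(1-\delta/2)^M\le\theta$, a contradiction. A union bound over the $2t$ pieces proves the claim.

*Step 2: a heavy node has nearly constant width.* Take a network with decision boundary $\mathcal T(f_n)$, identifying $U$ with $[n]$. Call a node or wire heavy if the set of $\sigma$ for which it is active for $\alpha^\sigma$ is heavy. Let $X$ be the set of variables $\phi v_0$, as $\phi$ ranges over all injections.

Let $g$ be heavy and let $\phi$ be good for its set of permutations. The partial assignment $G|_W\cup\phi\gamma_i$ extends to no solution. So an $\alpha^\sigma$ that realizes a piece of $\gamma_i$ at $\phi$ disagrees with this assignment exactly at the deleted variable. Lemma 10(4), applied for each $i$, gives
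$$w_g(\phi v_0)=w_g(\phi v_1)=\dots=w_g(\phi v_t).$$

Fix $\phi$ on the free vertices of $v_0$ so that at least $9/10$ of its extensions are good. For a uniformly random extension, $\phi v_t$ is uniform on a $1-O(1/n)$ fraction of $X$. Hence, for large $n$, $w_g$ takes a single value $\mu_g$ on more than $4/5$ of $X$.

*Step 3: descent.* Suppose the network has fewer than $1/(2\theta)$ nodes, and so fewer than $1/\theta$ wires. By a union bound, there is a $\sigma$ for which every active wire is heavy. Every node active for this $\sigma$ is then heavy.

Lemma 10(1) gives $\mu_o\ne0$. Let $g$ be a node active for $\alpha^\sigma$ with $\mu_g\neq0$.

- If $g$ is a sum node, some variable of $X$ has the majority width at $g$ and at both inputs. By Lemma 10(2), one input has nonzero $\mu$.
- If $g$ is a min node, its active wire from an input $g'$ is heavy. By Step 1, at least $9/10$ of the variables in $X$ take both values on solutions for which this wire is active. One of them has the majority width at both $g$ and $g'$. Lemma 10(3) gives $\mu_{g'}=\mu_g$.

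Descending in this way reaches a source with nonzero $\mu$, contradicting Lemma 10(1). Therefore $s(n)\ge1/(2\theta)=2^{\Omega(n)}$. ∎

For a finite partial assignment $\beta$ on the vertices of $G$, write $\beta/C$ for the pattern in which the vertices in $C$ are constants and all others are free.

**Lemma 13 (locality).** *Suppose alternative 1 of Theorem 1 fails, and let $G$ be complete. Then there is an ownership rule with the following property, for all finite $C$ and $\beta$. If $(\beta|_X)/C$ is abundant for every $C$-block $X$, then $\beta/C$ is abundant.*

*Proof.* We first show that the variables of each $\sim$-class have a free vertex in common. Choose $v,v'$ in the class whose set $S$ of shared free vertices is smallest. By Lemma 12, $S\neq\emptyset$.

Suppose some $v''$ in the class misses a vertex of $S$. Fix the free vertices of $v$, and rename the other free vertices of $v''$ to fresh ones. The result is still in the class, and it shares only a proper subset of $S$ with $v'$. This contradicts minimality.

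Let $I(v)$ be the set of free vertices common to the class of $v$. It is nonempty and commutes with renaming.

- An undirected variable is fixed by every permutation of its free vertices, so $I(v)$ contains all of them.
- For a directed variable with one free vertex, $I(v)$ is that vertex.
- For a directed variable with two free vertices, $I(v)$ is the tail, the head or both, depending only on the feature.

This defines an ownership rule. Under it, $I=I_C$ whenever the vertices in $C$ are read as constants and the others as free.

If $\beta/C$ is not abundant, it contains an obstruction. That obstruction is a single variable or lies in one class, so it lies in one $C$-block. ∎

## Appendix D. Proofs of Theorems 1 and 2

Assume that alternative 1 of Theorem 1 fails, and fix $m$. Call a shallow program without free indices *sound* if its solutions on at most $m$ vertices are all solutions of the problem.

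**Lemma 14.** *For every complete model $G$, some sound program has all finite restrictions of $G$ among its solutions.*

*Proof.* Take the vertex set to be $\mathbb N$, and use the ownership rule of Lemma 13. Choose finite sets $\emptyset=A_0\subseteq A_1\subseteq\cdots$ with the following property.

> $(*)$ A pattern with constants in $A_\ell$ and at most $m$ free vertices is abundant if it has a realization avoiding $A_{\ell+1}$.

This is possible because, up to renaming, there are finitely many such patterns for each $\ell$. Put $C=A_{m+1}$ and $A=A_{2m+2}$.

For each $C$-block $X_S$, let $H_S$ be the set of assignments $\beta$ on $X_S$ such that, for every $U$ with $|U|\le m$, the pattern $(\beta|_{X_S\cap V(U)})/A$ has a realization avoiding $A$. The product $H=\prod_SH_S$ contains $G$ and is invariant under permutations fixing $A$ pointwise.

Apply Lemma 8 and minimize over the indices $A$. The solutions of the resulting shallow program are the relabelled finite restrictions of members of $H$. It remains to prove that this program is sound.

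Let $\beta\in H$ and $|U|\le m$. By the pigeonhole principle there are
$$0\le\ell\le m<u\le2m+1$$
such that $U$ misses both $A_{\ell+1}\setminus A_\ell$ and $A_{u+1}\setminus A_u$. Note that $A_{\ell+1}\subseteq C\subseteq A_u$ and $A_{u+1}\subseteq A$. Define
$$Y_S=\{v\in V(U):I_{A_\ell}(v)=S\},\qquad Z_{S,S'}=\{v\in Y_S:I_{A_u}(v)=S'\}.$$

*Step 1: if $S'\ne\emptyset$, then $Z_{S,S'}$ lies in one $C$-block.* We claim that every $v\in Z_{S,S'}$ satisfies
$$I_C(v)=\begin{cases}S\setminus C,&\text{if }S\not\subseteq C,\\S',&\text{if }S\subseteq C.\end{cases}$$

Suppose first that $v$ is directed, avoids $A_\ell$, and has a single owner $i$, with other end $j$. Then $S=\{i\}$. If $i\notin C$, then $I_C(v)=\{i\}$ whether or not $j\in C$. If $i\in C$, then $S'\ne\emptyset$ forces $S'=\{j\}=I_C(v)$.

In every other case, $I_D(v)$ is the set of vertices of $v$ outside $D$, for all $D\supseteq A_\ell$. Then $I_C(v)=S\setminus C\supseteq S'\neq\emptyset$. This proves the claim.

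*Step 2: $(\beta|_{Z_{S,S'}})/A_u$ is abundant.* If $S'=\emptyset$, these variables lie inside $A_u$. On them $\beta$ agrees with $G$, by the definition of $H$.

Otherwise, by Step 1, $(\beta|_{Z_{S,S'}})/A$ has a realization avoiding $A$. Extend it by the identity on $U\cap(A\setminus A_u)$. This realizes $(\beta|_{Z_{S,S'}})/A_u$, and it avoids $A_{u+1}$ by the choice of $u$. Now apply $(*)$.

*Step 3: $(\beta|_{Y_S})/A_\ell$ is abundant.* By Step 2 and Lemma 13, $(\beta|_{Y_S})/A_u$ is abundant. Take a realization avoiding $A_u$, and extend it by the identity on $U\cap(A_u\setminus A_\ell)$. This realizes $(\beta|_{Y_S})/A_\ell$, and it avoids $A_{\ell+1}$ by the choice of $\ell$. Apply $(*)$ again.

By Step 3 and Lemma 13, $(\beta|_{V(U)})/A_\ell$ is abundant. In particular it is realized in $G$, so $\beta|_U$ is a solution. ∎

**Proof of Theorem 1.** Enumerate the sound programs as $F_1,F_2,\dots$, with bounds $N_1,N_2,\dots$ from Lemma 6. Suppose that for every $t$, some solution of the problem is rejected by all of $F_1,\dots,F_t$.

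Relabel this solution so that, for each $i\le t$, its witness against $F_i$ lies in $[N_1+\dots+N_i]$. Extend it to a model $G_t$ on $\mathbb N$. A limit point $G$ of these models has, for every $i$, a finite restriction rejected by $F_i$. The same holds for a complete extension of $G$, which contradicts Lemma 14.

So for some $t$, the shallow program $F=\min(F_1,\dots,F_t)$ admits every solution of the problem. Hence $F\le f_n$ for all $n$. Soundness gives equality for $n\le m$. ∎

**Proof of Theorem 2.** The implications (a)⇒(b) and (c)⇒(d) are immediate.

For (b)⇒(c), Lemma 6 gives the finite length. At length $n$, each $\min_j$ need only range over $[n]$ and one unused zero-weight vertex. Each $\sum_J$ need only range over $J\subseteq[n]$. The program therefore unrolls to a formula of polynomial size, which is a series-parallel DAG.

For (d)⇒(a), let the problem be determined at length $N$, and apply Theorem 1 with $m=N$. Every solution of the problem is a solution of $F$. Conversely, the restrictions of a solution of $F$ to at most $N$ vertices are solutions of the problem, so it is one too. ∎

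## Appendix E. Proofs for Sections 4 and 5

**Proof of Corollary 3.** Suppose the ownership rule exists. An assignment on $\mathbb N$ is a model exactly when it contains no conflict, and each conflict lies in one $\emptyset$-block. The models therefore form a product. Apply Lemma 8 with $A=C=\emptyset$, and then Lemma 6.

Conversely, suppose $s(n)$ is not $2^{\Omega(n)}$. By joinability, some model contains infinitely many disjoint copies of every solution. Extend it to a complete model. There, a pattern without constants is abundant exactly when it extends to a solution. Under the rule of Lemma 13, a conflict with two different owners would be abundant, which is impossible. ∎

**Proof of Corollary 4.** Suppose that condition 2 fails and $s(n)$ is not $2^{\Omega(n)}$. The ends of a maximal matching cover all edges. So for every $t$, some graph in the class has $3t$ disjoint edges and $3t$ disjoint non-edges. Among these are $t$ edges and $t$ non-edges that are all mutually disjoint.

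By compactness, some model has infinitely many disjoint edges and infinitely many disjoint non-edges. In a complete extension, both one-variable patterns without constants are abundant. Lemma 13 with $C=\emptyset$ then makes every finite graph abundant, so condition 1 holds.

Under condition 1, the program is $\sum_{\{i,j\}}\min(0,x_{ij})$.

Under condition 2, no model has both $k+1$ disjoint edges and $k+1$ disjoint non-edges. After relabelling, each model is therefore edgeless or complete outside $B=[2k]$. For each of these two kinds that occurs, apply Lemma 7 to the variables meeting $B$. In the complete case, add $\sum_{\{i,j\}}x_{ij}$ over the pairs outside $B$. Minimize over $B$ and over the kinds. Lemma 6 gives the finite length. ∎

**Proof of Proposition 5.** The node features are *start* and *red*, and the directed feature records arcs. An assignment is a solution if:

- all out-degrees are at most one;
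- there is at most one start vertex;
- whenever a directed path on $h$ vertices leads from the start to a red vertex, fewer than $h^h$ vertices are red.

These conditions survive deleting a vertex and adding an isolated unlabelled vertex, so the problem is closed.

For $h\ge2$, take a path on $h$ vertices from the start whose last vertex alone is red, and add $h^h-1$ isolated red vertices. This is not a solution, but every proper restriction of it is. So no length determines the problem.

For the DAG we use colour coding (Alon et al., 1995). Let $h_0$ be the largest integer with $h_0^{h_0}\le n$. A random colouring $[n]\to[h_0]$ gives a prescribed sequence of at most $h_0$ distinct vertices the colours $1,2,\dots$ with probability at least $1/n$. By a union bound, some family of $O(nh_0\log n)$ colourings serves all such sequences.

The DAG first guesses a colouring from the family, the number $\rho$ of red vertices, the start vertex if there is one, and a vertex $z$. It then scans the vertices in order of colour. At each vertex it chooses the red bit and at most one outgoing arc. It pays their weights, together with the start weight at the guessed start.

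The DAG remembers the number of red vertices so far. It also follows the walk from the start, remembering the current vertex, the number of vertices checked, and whether $z$ was among them. When the scan reaches the current vertex, it requires that vertex not to be red and advances along the chosen arc.

The check stops when the walk ends, when it returns to $z$, or when its first $h$ vertices have been checked for every $h$ with $h^h\le\rho$. If there is no start, there is nothing to check. The DAG accepts if the check has stopped and the red count equals $\rho$.

There are polynomially many states, and every accepting path describes a solution. Conversely, every solution is accepted when the colouring increases along the checked part of its walk and $z$ is the first repeated vertex of the walk, if there is one. ∎
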